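# Assigning Derivatives at Arbitrary Points Using Feed-Forward Neural Networks With One Hidden Layer

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many hidden neurons are needed to assign exactly the values and derivatives of a net with one hidden layer, $n$ inputs, and $\ell$ outputs at $N$ distinct points. Nothing is assumed about the position of the points or about the data. For continuously differentiable sigmoids $S$ with $tS'(t)\to0$ at infinity, $N\ell+1$ neurons suffice for values and first derivatives. This number is the minimum when $N\ge2$ and $n>N\ell$. Assigning all derivatives through order $k\ge1$ imposes $D=\ell\binom{n+k}{k}$ conditions at each point. For the hyperbolic tangent, $(1+o(1))ND/(n+\ell)$ neurons suffice as $N/\ln(ND)\to\infty$, and at least $(ND-\ell)/(n+\ell+1)$ are necessary. If also $n+\ell\to\infty$, the number of weights needed is therefore asymptotic to the number of conditions, for every set of points. The corresponding statement for values alone is false.

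## 1. INTRODUCTION

Martin (Reference 1) showed that a net with $N-1$ hidden neurons can interpolate through $N$ points while its derivatives at those points are controlled. The control is approximate and restricted. Each limiting derivative has rank at most one, and all of them involve the same input direction. With one input and one output, the slopes may not oppose the increments of the data, and one end slope must be zero (Theorems 3.2 and 3.3 of Reference 1). On the other hand, the points may be placed anywhere.

This paper asks what it costs to remove the restrictions on the derivatives while keeping the points arbitrary. For first derivatives and one output, two more neurons suffice, for any continuously differentiable sigmoid $S$ with $tS'(t)\to0$. Both are needed when there are at least two points and more inputs than points. For the hyperbolic tangent we treat any order and any number of outputs. When $N$ is large, the number of neurons then comes within a factor of about $1+1/(n+\ell)$ of the bound obtained by counting weights.

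The sharpest earlier results concern values only. Sontag (Reference 2) showed that sigmoids allow about two points per neuron. For one output and generic inputs, on the order of $N/n$ neurons suffice (References 3 and 4). Some hypothesis on the inputs is essential there, since collinear points require about $N/3$ neurons or more in every dimension (Example 4.3).

Interpolation of derivatives was studied in Reference 5. The version used recently in Reference 6 (Proposition 3.1) takes $\ell\binom{N(n+k)}{n}$ neurons. Any method that fixes the first layer in advance needs at least $N\binom{n+k}{k}-1$, and our bound is asymptotically smaller than this by the factor $(n+\ell)/\ell$.

Several ideas are borrowed. The steep neurons of Section 3 are a variant of those in Reference 1. Letting neurons coalesce to produce derivatives with respect to the weights is standard (Reference 7). Irreducibility of a group action is used in Reference 8 to show that tangent spaces fill a tensor space. Imposing interpolation conditions successively on a module of vector polynomials is familiar from matrix Padé approximation (Reference 9).

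Section 2 contains the notation and the main results. First derivatives are treated in Section 3. Section 4 treats derivatives of any order and ends with an algorithm and examples. Two lemmas are proved in the Appendix.

## 2. NOTATION AND STATEMENT OF MAIN RESULTS

A *sigmoid* is a continuous function $S:\mathbf R\to(-1,1)$ with $S(t)\to\pm1$ as $t\to\pm\infty$. A *net with $m$ neurons* is a map

$$F(x)=\alpha_0+\sum_{\mu=1}^m\alpha_\mu S(w_\mu\cdot x+b_\mu)\qquad(x\in\mathbf R^n),$$

with weights $\alpha_\mu\in\mathbf R^\ell$, $w_\mu\in\mathbf R^n$, and $b_\mu\in\mathbf R$.

Fix a set $X=\{x_1,\dots,x_N\}$ of distinct points of $\mathbf R^n$ and an order $k\ge1$. Let $E$ be the space of $\mathbf R^\ell$-valued polynomials of degree at most $k$ in $h\in\mathbf R^n$, and set

$$D=\dim E=\ell\binom{n+k}{k}.$$

We write $[f]\in E$ for the Taylor polynomial of order $k$ of $f(h)$ at $h=0$. The *data* of a $C^k$ map $F$ are

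$$JF=\big([F(x_1+h)],\dots,[F(x_N+h)]\big)\in E^N .$$

Fix a Euclidean norm on $E^N$. Let $M_k(X)$ be the least $m$ such that **every** element of $E^N$ equals $JF$ for some net $F$ with $m$ neurons.

In Section 3 we assume that $S$ is $C^1$ and satisfies the **Decay Condition**

$$\lim_{t\to\pm\infty}tS'(t)=0, \tag{2.1}$$

as do the hyperbolic tangent, the normalized inverse tangent, and the error function. We prove that $M_1(X)\le N\ell+1$, with equality when $N\ge2$ and $n>N\ell$.

In Section 4 we take $S=\tanh$ and set $\rho=(\ln(ND)/N)^{1/3}$. We prove that if $N\ge2$ and $\rho\le1$, then

$$\frac{ND-\ell}{n+\ell+1}\ \le\ M_k(X)\ \le\ (1+32\rho)\,\frac{ND}{n+\ell}. \tag{2.2}$$

The lower bound is the usual count of degrees of freedom.

**Proposition 2.1.** If $S$ is $C^{k+1}$ and $m(n+\ell+1)+\ell<ND$, then the data of the nets with $m$ neurons form a set of measure zero in $E^N$.

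**Proof.** This set is the image, under a $C^1$ map, of a Euclidean space of dimension less than $ND$. ////

The next lemma turns approximate assignments into exact ones.

**Lemma 2.1.** Suppose that for every closed ball $B\subset E^N$ centered at $0$ there are nets $F_z$ $(z\in B)$ with $m$ neurons, with weights continuous in $z$, such that $\|JF_z-z\|\le1$. Then $M_k(X)\le m$.

**Proof.** Given $z_0\in E^N$, let $B$ have radius $\|z_0\|+1$. The continuous map $z\mapsto z_0+z-JF_z$ sends $B$ into itself. By Brouwer's theorem it has a fixed point $z$, and then $JF_z=z_0$. ////

Finally, choose $v_0\in\mathbf R^n$ orthogonal to none of the differences $x_i-x_j$ $(i\ne j)$, and label the points so that

$$v_0\cdot x_1<v_0\cdot x_2<\dots<v_0\cdot x_N. \tag{2.3}$$

## 3. WEIGHT ASSIGNMENT FOR VALUES AND FIRST DERIVATIVES

In this section $k=1$. The data consist of a value $y_{iq}\in\mathbf R$ and a gradient $g_{iq}\in\mathbf R^n$ for each point $i$ and each output $q$.

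### 3.1. REMOVING THE RESTRICTIONS

Call $g\in\mathbf R^n$ an *ordering vector* if $g\cdot x_1<\dots<g\cdot x_N$. These vectors form an open cone containing $v_0$. A single neuron can produce a step of any positive height at $x_i$, with any ordering vector as its gradient there.

Let $S$ be a $C^1$ sigmoid satisfying Condition 2.1. Since $S<1$ and $S(t)\to1$, there is a sequence $t_\nu\to\infty$ with $S'(t_\nu)>0$.

**Lemma 3.1.** For $c>0$, an ordering vector $g$, and $1\le i\le N$, set

$$f_\nu(x;i,c,g)=c\,S\Big(t_\nu+\frac{g\cdot(x-x_i)}{c\,S'(t_\nu)}\Big).$$

Then $\nabla f_\nu(x_i)=g$. As $\nu\to\infty$,

$$f_\nu(x_j)\to\begin{cases}c&\text{if }j\ge i\\-c&\text{if }j<i,\end{cases}\qquad\nabla f_\nu(x_j)\to0\quad(j\ne i),$$

uniformly on compact sets of such pairs $(c,g)$.

**Proof.** The assertions at $x_i$ are immediate. For $j\ne i$, let $s_\nu$ be the argument of $S$ at $x_j$. By Condition 2.1,

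$$s_\nu S'(t_\nu)\to g\cdot(x_j-x_i)/c$$

uniformly. The limit has the sign of $j-i$ and is bounded away from zero on compact sets. Since $S'(t_\nu)$ is positive and tends to zero, $s_\nu\to\pm\infty$ with that sign. This gives the values. Moreover,

$$\nabla f_\nu(x_j)=\frac{s_\nu S'(s_\nu)}{s_\nu S'(t_\nu)}\,g\to0 ,$$

again by Condition 2.1. ////

Such steps can fit increasing values with ordering gradients. One additional neuron, shared by all the outputs, brings arbitrary data into this form.

**Theorem 3.1.** If $S$ is a $C^1$ sigmoid satisfying Condition 2.1, then $M_1(X)\le N\ell+1$ for every $X$.

**Proof.** Choose $t_*$ with $S'(t_*)>0$. Take $\kappa>0$ so small that $S'>0$ on an interval containing all the numbers $t_*+\kappa v_0\cdot x_i$, and set

$$\varphi(x)=S(t_*+\kappa v_0\cdot x).$$

Then $\varphi(x_i)$ increases strictly with $i$, and each $\nabla\varphi(x_i)$ is a positive multiple of $v_0$.

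Let $B$ be a closed ball of data. Fix $K$ so large that, for all data in $B$ and all $q$, the numbers $\tilde y_{iq}=y_{iq}+K\varphi(x_i)$ increase strictly with $i$ and the vectors $\tilde g_{iq}=g_{iq}+K\nabla\varphi(x_i)$ are ordering vectors. Put $c_{1q}=1$ and $c_{iq}=\frac12(\tilde y_{iq}-\tilde y_{i-1,q})$ for $i\ge2$. Define output $q$ of the net by

$$F_q(x)=-K\varphi(x)+\tilde y_{1q}-2+\sum_{i=1}^N\big(c_{iq}+f_\nu(x;i,c_{iq},\tilde g_{iq})\big).$$

The net has $N\ell+1$ neurons, and for fixed $\nu$ its weights are continuous in the data. By Lemma 3.1, uniformly on $B$,

$$F_q(x_j)\to-K\varphi(x_j)+\tilde y_{1q}-2+2\sum_{i\le j}c_{iq}=y_{jq},$$

$$\nabla F_q(x_j)\to-K\nabla\varphi(x_j)+\tilde g_{jq}=g_{jq}.$$

Thus Lemma 2.1 applies once $\nu$ is large. ////

### 3.2. NECESSITY OF THE ADDITIONAL NEURON

**Theorem 3.2.** If $S$ is as in Theorem 3.1, $N\ge2$, and $n>N\ell$, then $M_1(X)=N\ell+1$ for every $X$.

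**Proof.** Choose the $N\ell$ gradients $g_{iq}$ linearly independent and orthogonal to $x_2-x_1$, and choose $y_{11}\ne y_{21}$. Suppose that a net $F$ with $m\le N\ell$ neurons has these data. Every $g_{iq}$ lies in the span of $w_1,\dots,w_m$, so this span equals that of the $g_{iq}$. Hence $w_\mu\cdot x_1=w_\mu\cdot x_2$ for all $\mu$. Then $F(x_1)=F(x_2)$, a contradiction. ////

**Remark 3.1.** If $\ell=1$ and $S$ is also $C^2$, Proposition 2.1 and Theorem 3.1 give

$$N-\frac{N+1}{n+2}\le M_1(X)\le N+1$$

in every dimension. ////

## 4. DERIVATIVES OF ANY ORDER, ALGORITHM, AND EXAMPLES

From now on $S=\tanh$. Each step in Section 3 supplies a derivative at only one point. In general this is wasteful, and the neurons must be shared among the points.

We first show that a cluster of $P+2$ neurons can imitate a family of functions that depends **linearly** on $P(n+\ell)$ unrestricted coefficients. We then estimate how many clusters are needed for their data to span $E^N$. Linearity lets us reach all data without the usual doubling of the width (compare Reference 4).

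### 4.1. CLUSTERS OF NEURONS

**Lemma 4.1.** Fix $a\in\mathbf R^\ell$, $w\in\mathbf R^n$, and an integer $P\ge1$. For $c=(y_j,v_j)_{j=1}^P$ with $y_j\in\mathbf R^\ell$ and $v_j\in\mathbf R^n$, set

$$G_c(x)=\sum_{j=1}^Pe^{jw\cdot x}\big(y_j+(v_j\cdot x)a\big). \tag{4.1}$$

Given a compact set $C$ of coefficients and $\gamma>0$, there are nets $F_c$ with $P+2$ neurons, with weights continuous in $c$, such that $\|JF_c-JG_c\|<\gamma$ for all $c\in C$.

**Proof.** For $\beta>0$ and $u\in\mathbf R^n$,

$$\frac{e^{u\cdot x}}{1+\beta e^{u\cdot x}}=\frac1{2\beta}\Big(1+\tanh\frac{u\cdot x+\ln\beta}{2}\Big). \tag{4.2}$$

Define

$$Y(\beta)=\sum_{j=1}^P(-1)^{j-1}\beta^{P+1-j}y_j,\qquad V(\beta)=\sum_{j=1}^P\frac{(-1)^{j-1}}{j}\beta^{P+1-j}v_j,$$

and, with $U=\exp\big((w+\delta V(\beta))\cdot x\big)$,

$$f(\beta,\delta)=\big(a+\delta Y(\beta)\big)\frac{U}{1+\beta U}.$$

This function is smooth in $(\beta,\delta,x,c)$ on a neighborhood of $\{\beta\ge0\}$. For fixed $\beta>0$ it is a net with one neuron, by Equation 4.2.

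Let $\Phi(\delta)$ be the coefficient of $\beta^P$ in the Taylor series of $f$ at $\beta=0$. Since $U/(1+\beta U)=\sum_{j\ge1}(-\beta)^{j-1}U^j$ for small $\beta$, we have

$$\Phi(0)=(-1)^Pe^{(P+1)w\cdot x}a$$

and

$$\frac{\partial f}{\partial\delta}(\beta,0)=\sum_{j\ge1}(-\beta)^{j-1}e^{jw\cdot x}\big(Y(\beta)+j(V(\beta)\cdot x)a\big).$$

The coefficient of $\beta^P$ in the last series is $G_c$. Thus $\Phi'(0)=G_c$. Since $\Phi$ is smooth in $(\delta,x,c)$, we can fix $\delta>0$ so that the data of $(\Phi(\delta)-\Phi(0))/\delta$ are within $\gamma/2$ of $JG_c$ on $C$.

Let $\Phi_\varepsilon$ be the divided difference of $f(\cdot,\delta)$ at the nodes $\varepsilon,2\varepsilon,\dots,(P+1)\varepsilon$. It is a net with $P+1$ neurons. By the mean value formula for divided differences, $J\Phi_\varepsilon\to J\Phi(\delta)$ as $\varepsilon\to0^+$, uniformly on $C$. The term $\Phi(0)$ costs only one more neuron, because it is the limit, with all $x$-derivatives, of

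$$\Psi_\varepsilon=(-1)^P\frac{e^{(P+1)w\cdot x}}{1+\varepsilon e^{(P+1)w\cdot x}}\,a.$$

Take $F_c=(\Phi_\varepsilon-\Psi_\varepsilon)/\delta$ with $\varepsilon$ small and independent of $c$. ////

### 4.2. THE NUMBER OF CLUSTERS

We say that the pairs $(a_r,w_r)$ $(1\le r\le R)$ *span at $X$* if the data of the associated functions in Equation 4.1 together span $E^N$. Set

$$T(a,w)=\big\{[e^{w\cdot h}(y+(v\cdot h)a)]:y\in\mathbf R^\ell,\ v\in\mathbf R^n\big\}\subset E,$$

and introduce the nodes

$$\tau_{rj}=j(P+1)^r\qquad(1\le r\le R,\ 1\le j\le P),$$

which are all distinct. The next lemma replaces the spanning problem by one in which the position of the points plays no role.

**Lemma 4.2.** Suppose that there are pairs $(a_r,w_r)$ for which the only polynomial $\Lambda:\mathbf R\to E^*$ of degree less than $N$ satisfying

$$\Lambda(\tau_{rj})\ \text{vanishes on}\ T(a_r,jw_r)\qquad(1\le r\le R,\ 1\le j\le P) \tag{4.3}$$

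is $\Lambda=0$. Then, for every set $X$ of $N$ points, almost every choice of $R$ pairs spans at $X$.

Let $\theta=(n+\ell)/D$. Note that $\theta\le1$, because $k\ge1$. The following lemma says that a typical $T(a,w)$ detects at least the fraction $\theta$ of any given space of functionals.

**Lemma 4.3.** Let $A$ be a subspace of $E^*$. For all $(a,w)$ outside the zero set of some nonzero polynomial, the restriction map $A\to T(a,w)^*$ has rank at least $\theta\dim A$.

Both lemmas are proved in the Appendix.

**Proposition 4.1.** If

$$R>\frac{P+1}{\theta}\Big(\frac N{P^2}+\ln(DP^2)\Big), \tag{4.4}$$

then, for every set $X$ of $N$ points, almost every choice of $R$ pairs spans at $X$.

**Proof.** We choose the pairs for Lemma 4.2 one at a time. Suppose that the first $r$ have been chosen. For each integer $t\le N$, let $H_t$ be the space of $E^*$-valued polynomials of degree less than $t$ that satisfy Condition 4.3 for these $r$ pairs. Set $H_t=0$ for $t\le0$, and let $d_r(t)=\dim H_t$. We claim that the next pair $(a,w)$ can be chosen so that

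$$d_{r+1}(t)\le(1-\theta)\,d_r(t)+\theta\,d_r(t-P)\qquad(t\le N). \tag{4.5}$$

Write $\tau_j=\tau_{r+1,j}$, and let $A_{t,j}=\{\Lambda(\tau_j):\Lambda\in H_t\}$. The node $\tau_j$ differs from all the nodes of the first $r$ pairs, so multiplication and division by $\tau-\tau_j$ preserve their conditions. The kernel of evaluation at $\tau_j$ on $H_t$ is therefore $(\tau-\tau_j)H_{t-1}$, and

$$\dim A_{t,j}=d_r(t)-d_r(t-1).$$

Only finitely many of these spaces are nonzero. By Lemma 4.3, we can choose $(a,w)$ so that every restriction map $A_{t,j}\to T(a,jw)^*$ has rank at least $\theta\dim A_{t,j}$.

Fix $t$, and impose the new conditions on $H_t$ in the order $j=1,\dots,P$. The space that remains after the first $j-1$ of them contains

$$(\tau-\tau_1)\cdots(\tau-\tau_{j-1})\,H_{t-j+1}.$$

Its values at $\tau_j$ therefore include $A_{t-j+1,j}$. Consequently, condition $j$ lowers the dimension by at least $\theta\big(d_r(t-j+1)-d_r(t-j)\big)$. Summing over $j$ gives Inequality 4.5.

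Initially,

$$d_0(t)=D\max(t,0)\le DP^2\exp(t/P^2).$$

The operation on the right of Inequality 4.5 preserves order, and it multiplies $\exp(t/P^2)$ by

$$1-\theta(1-e^{-1/P})\le1-\frac{\theta}{P+1}\le\exp\Big(-\frac\theta{P+1}\Big).$$

By induction and Inequality 4.4,

$$d_R(N)\le DP^2\exp\Big(\frac N{P^2}-\frac{R\theta}{P+1}\Big)<1.$$

Hence $d_R(N)=0$, and Lemma 4.2 applies. ////

**Theorem 4.1.** (Exact Assignment of Derivatives of Any Order). Let $S=\tanh$, $k\ge1$, and $N\ge2$, and assume that $\rho=(\ln(ND)/N)^{1/3}\le1$. Then Inequalities 2.2 hold for every set $X$ of $N$ distinct points in $\mathbf R^n$.

**Proof.** The lower bound is Proposition 2.1. For the upper bound, let $P=\lfloor1/\rho\rfloor$, let $R$ be the least integer satisfying Inequality 4.4, and choose $R$ pairs that span at $X$.

The linear map from the coefficients of the $R$ clusters to $E^N$ is onto, so it has a linear right inverse. As $z$ ranges over a closed ball, the resulting coefficients range over a compact set. Apply Lemma 4.1 to each cluster with $\gamma=1/R$, and add the nets. Lemma 2.1 then gives

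$$M_k(X)\le(P+2)R\le\frac1\theta\Big(1+\frac1P\Big)\Big(1+\frac2P\Big)\big(N+P^2\ln(DP^2)\big)+P+2.$$

Since $ND\ge4$, we have $N\rho^3>1$, and so $P^2\le\rho^{-2}\le N$. It follows that

$$P^2\ln(DP^2)\le\rho^{-2}\ln(ND)=N\rho,\qquad P+2\le3/\rho\le3N\rho.$$

Also $1/P\le2\rho$ and $\theta\le1$. Therefore

$$M_k(X)\le\frac N\theta\big((1+2\rho)(1+4\rho)(1+\rho)+3\rho\big)\le(1+32\rho)\frac N\theta .$$

This completes the proof. ////

**Corollary 4.1.** Let $S=\tanh$ and $k\ge1$. If $N/\ln(ND)\to\infty$ and $n+\ell\to\infty$, then

$$M_k(X)=(1+o(1))\,\frac{ND}{n+\ell+1},$$

uniformly over all sets $X$ of $N$ distinct points.

**Proof.** We have $\rho\to0$ and $\ell/(ND)\le1/N\to0$, so the ratio of the two bounds in Inequalities 2.2 tends to $1$. ////

### 4.3. ALGORITHM AND EXAMPLES

The proof yields the following procedure for matching given data to any desired accuracy.

**Algorithm 4.1.**

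*Step 1.* Choose $P$ and $R$ as in the proof of Theorem 4.1.

*Step 2.* Draw the pairs $(a_r,w_r)$ from a distribution with a joint density. They span at $X$ with probability one.

*Step 3.* Solve the linear system that equates the given data with the data of the sum of the $R$ functions in Equation 4.1.

*Step 4.* Replace each of these functions by its net $(\Phi_\varepsilon-\Psi_\varepsilon)/\delta$, taking first $\delta$ and then $\varepsilon$ small.

**Example 4.1.** Let $\ell=n$ and $k=1$, so that a vector field and its Jacobian matrix are assigned. For fixed $n$ and $N\to\infty$, the number of neurons needed per point lies between $n/2-o(1)$ and $(n+1)/2+o(1)$. A single point with a nonsingular Jacobian already requires $n$ neurons. In high dimension, sharing therefore saves about half the cost, even when the points are collinear. ////

**Example 4.2.** Let $\ell=1$ and $k=2$, so that values, gradients, and Hessians are assigned. For fixed $n$ and $N\to\infty$, the number of neurons needed per point lies between $(n+1)/2-o(1)$ and $(n+2)/2+o(1)$. With the first layer fixed in advance, about $(n+1)(n+2)/2$ per point would be necessary. ////

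**Example 4.3.** The hypothesis $k\ge1$ cannot be dropped. Let $\ell=1$, and let the points lie on a line. The restriction of a net to that line has $3m+1$ parameters. Assigning values alone thus requires $m\ge(N-1)/3$, however large $n$ is, whereas counting all the weights gives only $(N-1)/(n+2)$. ////

**Remark 4.1.** When $n$ and $\ell$ are fixed, the two bounds in Inequalities 2.2 differ asymptotically by the factor $1+1/(n+\ell)$. We have not closed this gap. Theorem 4.1 is proved only for the hyperbolic tangent, since Lemma 4.1 rests on Equation 4.2. The weights in both constructions can be large, and no bound on their size is claimed. ////

## APPENDIX

**Proof of Lemma 4.2.** For triples $(a_r,w_r,u_r)$ with $u_r\in\mathbf R^n$, and for a real number $\eta$, consider the vectors

$$\Big(e^{ju_r\cdot x_i}\big[e^{jw_r\cdot h}\big(y+(\eta\,v\cdot x_i+v\cdot h)a_r\big)\big]\Big)_{i=1}^N\in E^N, \tag{A-1}$$

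where $1\le r\le R$, $1\le j\le P$, and $(y,v)$ runs over the standard basis of $\mathbf R^\ell\times\mathbf R^n$. When $u_r=w_r$ and $\eta=1$, these vectors generate the data of the clusters. We reach that case in three steps. In the first two we use the fact that a finite spanning family still spans after a small perturbation.

*Step 1: $\eta=0$.* Take the pairs in the hypothesis. A functional $(\Lambda_1,\dots,\Lambda_N)$ on $E^N$ annihilates all the vectors

$$(\tau_{rj}^{\,i-1}\xi)_{i=1}^N,\qquad\xi\in T(a_r,jw_r), \tag{A-2}$$

exactly when $\Lambda(\tau)=\sum_i\Lambda_i\tau^{i-1}$ satisfies Condition 4.3. Hence these vectors span $E^N$.

Let $s_i=v_0\cdot x_i$, which are distinct by Inequalities 2.3. Put $u_r=\zeta(P+1)^rv_0$ with $\zeta\ne0$. With $\eta=0$, the Vectors A-1 have the form $(e^{\zeta\tau_{rj}s_i}\xi)_i$, where $\xi$ runs over a spanning set of $T(a_r,jw_r)$.

Apply the linear map of $E^N$ that replaces component $i$ by $(i-1)!\,\zeta^{1-i}$ times the divided difference of the first $i$ components at $s_1,\dots,s_i$. This map is triangular and invertible. As $\zeta\to0$, the images tend to the Vectors A-2. Thus the Vectors A-1 span for $\eta=0$ and some small $\zeta$, which we now fix.

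*Step 2: $\eta=1$.* The Vectors A-1 still span for some small $\eta\ne0$. Apply the automorphism $h\mapsto\eta h$ of $E$ to each component, and replace $v$ by $v/\eta$, which only rescales some of the vectors. The result is the family A-1 for the triples $(a_r,\eta w_r,u_r)$, with $1$ in place of $\eta$. Hence, for $\eta=1$, some minor of order $ND$ of this family is not identically zero as a function of the triples.

*Step 3: $u_r=w_r$.* Write $\mathbf a$, $\mathbf w$, and $\mathbf u$ for the lists of the $a_r$, $w_r$, and $u_r$. The minor is a finite sum

$$\sum_\omega p_\omega(\mathbf a,\mathbf w)\,e^{\omega\cdot\mathbf u},$$

where the $\omega\in\mathbf R^{nR}$ are distinct and the polynomials $p_\omega$ are not all zero. Distinct exponentials are linearly independent over the polynomials. The minor is therefore not identically zero after the substitution $\mathbf u=\mathbf w$. Being real analytic, it is nonzero for almost every $(\mathbf a,\mathbf w)$. ////

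**Proof of Lemma 4.3.** Introduce a variable $h_0$, and multiply each term of degree $j$ of an element of $E$ by $h_0^{k-j}/(k-j)!$. This identifies $E$ with the $\mathbf R^\ell$-valued forms of degree $k$ in $(h_0,h)$. With $L=h_0+w\cdot h$,

$$[e^{w\cdot h}]\mapsto\frac{L^k}{k!},\qquad[(v\cdot h)e^{w\cdot h}]\mapsto\frac{(v\cdot h)L^{k-1}}{(k-1)!}.$$

Pass to complex coefficients. For a nonzero $a\in\mathbf C^\ell$ and a nonzero linear form $L$ in $(h_0,h)$, set

$$\mathcal T(a,L)=\{yL^k+aL'L^{k-1}:y\in\mathbf C^\ell,\ L'\text{ a linear form}\}.$$

The two summands range over spaces of dimensions $\ell$ and $n+1$ that meet in the line through $aL^k$. Hence $\dim\mathcal T(a,L)=n+\ell$. For real $a$ and $w$, the space $\mathcal T(a,h_0+w\cdot h)$ is the complexification of $T(a,w)$.

The compact group $U(\ell)\times U(n+1)$ acts irreducibly on $E_{\mathbf C}=\mathbf C^\ell\otimes\mathrm{Sym}^k(\mathbf C^{n+1})$ (see Reference 10), and it permutes the spaces $\mathcal T(a,L)$. Choose an invariant Hermitian inner product. Fix one of these spaces, $\mathcal T$, and let $\Pi_g$ be the orthogonal projection onto $g\mathcal T$. The average of $\Pi_g$ over the group commutes with the group and has trace $n+\ell$. By Schur's lemma, it equals $\theta I$.

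Let $Q$ be the orthogonal projection whose kernel is the annihilator of $A$ in $E_{\mathbf C}$. Its rank is $\dim A$, so the average of $\operatorname{tr}(Q\Pi_gQ)$ is $\theta\dim A$. The eigenvalues of $Q\Pi_gQ$ lie in $[0,1]$. Therefore, for some $g$,

$$\dim Q(g\mathcal T)\ge\operatorname{rank}(Q\Pi_gQ)\ge\operatorname{tr}(Q\Pi_gQ)\ge\theta\dim A.$$

The left side is the rank of the pairing between $A$ and $g\mathcal T=\mathcal T(a,L)$. A small change in $L$ does not lower this rank, and rescaling $L$ does not change the space. We may thus assume that $L=h_0+w\cdot h$ with $w\in\mathbf C^n$.

The matrix of the pairing between a basis of $A$ and the standard generators of $T(a,w)$ has entries that are real polynomials in $(a,w)$. We have shown that one of its minors of order $\lceil\theta\dim A\rceil$ is nonzero at a complex point. That minor is the required polynomial. ////
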